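# Sharp Tightness Guarantees for Convex Structured Low-Rank Approximation in Constant-Amplitude Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yang and Xu compute the atomic norm of multichannel constant-amplitude (CA) signals through a convex structured low-rank approximation (SLRA) problem with $n\times n$ Hankel and Toeplitz blocks. They prove that its value is a lower bound on the norm, with equality if the optimal Toeplitz matrix is singular. We determine what holds without this hypothesis. For signals of length $N$ with any number $L$ of channels, the value is at least $\sin\theta/\theta$ times the norm, where $\theta=\pi(N-1)/(2n)$. This constant is best possible whenever $N-1$ divides $n$. For each signal, the value equals the norm for all large $n$. A single $n$ is exact for all signals if and only if $L=1$, or $L=2$ and $n\ge N$. We also give a semidefinite program, of size exponential in $L$, that is always exact, and we show that every exact one needs a block of order at least proportional to $NL$.

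**Key words.** Frequency estimation, constant amplitude, atomic norm, Hankel-Toeplitz block matrices, one-sided approximation, finite convergence.

## 1. Introduction

A multichannel CA signal is an $N\times L$ matrix with entries
$$x^\star_{j,l}=\sum_{k=1}^K b_k\psi_{k,l}e^{ij\omega_k},\qquad 0\le j<N,\quad 1\le l\le L,\tag{1.1}$$
where $b_k>0$ and $|\psi_{k,l}|=1$. Only the phases vary with the channel. Such data arise when an antenna array receives phase-modulated sources, and the task is to find the frequencies $\omega_k$.

Wu, Yang and Xu [1] approach this task by minimizing an atomic norm $\|X\|_{\mathcal A}$ adapted to (1.1). In computations they replace the norm by the value $\mathrm{SLRA}(X,n)$ of a semidefinite program (SDP). Their main theorem [1, Theorem 2.2] says that this value is nondecreasing in $n$, is at most $\|X\|_{\mathcal A}$, and equals $\|X\|_{\mathcal A}$ if the optimal Toeplitz matrix is rank-deficient.

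That condition can be checked only after the SDP is solved. When it fails, the theorem gives neither an error bound nor convergence. The authors expect rank deficiency to occur for large $n$, and make a related conjecture about the dual problem [1, §2.2 and §2.5].

This paper settles these questions. Its contributions are as follows.

1. We bound the ratio $\mathrm{SLRA}(X,n)/\|X\|_{\mathcal A}$ from below for every $X$, uniformly in $L$, and show that the bound is sharp (Theorem 2.1, statements 1 and 2).
2. We prove finite convergence for every $X$, and find all triples $(N,L,n)$ for which the SLRA is exact on all signals (statements 3 and 4).
3. We give an unconditionally exact SDP, and a lower bound on the block size of any such SDP (Section 2.5).
4. We show that the dual certificates of [1] guarantee recovery by the SDP that is actually solved (Section 3).

### 1.1. Relations to Prior Art

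The closest result is [1, Theorem 2.2]. Exact SDPs are known for one channel [2] and for multichannel atoms with Euclidean normalization [3]. The case $L=1$ below is included only for completeness.

The SLRA can be viewed as a correlatively sparse moment relaxation, with one group of variables per channel. For general relaxations of this kind, Korda, Magron and Ríos-Zertuche [4] prove convergence rates that are slower than $n^{-2}$ and have constants growing with the number of groups. Nie, Qu, Tang and Zhang [5] characterize tightness by the existence of a polynomial splitting between the groups. They obtain such splittings under additional hypotheses, such as convexity or optimality conditions. Our Lemma 2.4 is a characterization of the same type, and Lemma 2.6 shows that the splitting always exists in the CA problem.

Rates of order $n^{-2}$ for dense hierarchies are usually proved by smoothing with a positive polynomial kernel [6, 7]. To obtain the sharp constant we instead compare the channels through a sequence of upper envelopes. This argument uses the known one-sided approximation of Bernoulli functions [8, 9].

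The exact SDP in Section 2.5 combines the tensor-sum construction of Nie, Parrilo and Sturmfels [10] with the classical decomposition of block Toeplitz matrices [11, 12]. The accompanying lower bound applies a criterion of Averkov [13].

### 1.2. Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, so that $\omega=2\pi f$ in the notation of [1]. An integral with no indicated measure is taken against normalized Lebesgue measure, and functions are identified with densities against that measure. Measures are finite and nonnegative unless called complex. The real trigonometric polynomials of degree at most $m$ form the space $\mathcal P_m$. We put $\langle V,X\rangle=\operatorname{Re}\operatorname{tr}(X^HV)$, and $A\succeq0$ means that $A$ is Hermitian positive semidefinite (PSD).

We use Bernstein's inequality $\|g'\|_\infty\le m\|g\|_\infty$ for complex trigonometric polynomials of degree at most $m$. Throughout, $N\ge2$ and $n\ge\lceil(N+1)/2\rceil$.

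## 2. Tightness of the SLRA for CA Signals

### 2.1. Definition of the Atomic Norm and the SLRA

Let $a(\omega)=[1,e^{i\omega},\dots,e^{i(N-1)\omega}]^T$ and
$$\mathcal A=\{a(\omega)\psi:\ \omega\in\mathbb T,\ \psi\in\mathbb C^{1\times L},\ |\psi_l|=1\text{ for all }l\}.$$
The CA atomic norm is
$$\|X\|_{\mathcal A}=\min\Big\{\sum_k b_k:\ X=\sum_k b_kA_k,\ A_k\in\mathcal A,\ b_k\ge0\Big\}.$$
By compactness and Carathéodory's theorem, the minimum is attained with at most $2NL+1$ atoms. Allowing $|\psi_l|\le1$ does not change the norm, because each point of the unit disc is the midpoint of two points of the circle [1, Lemma 2.1].

For $Z\in\mathbb C^{(2n-1)\times L}$ let $H_l=[z_{a+b,l}]_{a,b=0}^{n-1}$, and let $T=[t_{a-b}]_{a,b=0}^{n-1}$ be Hermitian Toeplitz. Then $\mathrm{SLRA}(X,n)$ is the value of
$$\min_{T,Z}\ t_0\quad\text{subject to}\quad\begin{bmatrix}\overline T&\overline{H_l}\\H_l&T\end{bmatrix}\succeq0\ \ (1\le l\le L),\qquad Z_{\{0,\dots,N-1\}}=X,\tag{2.1}$$
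where the subscript selects rows. This is problem (2.7) of [1].

### 2.2. Unconditional Characterization of the Gap

Define
$$\Gamma(N,L,n)=\inf_{X\ne0}\frac{\mathrm{SLRA}(X,n)}{\|X\|_{\mathcal A}},\qquad\theta=\frac{\pi(N-1)}{2n}\in(0,\pi),\qquad r=\Big\lceil\frac n{N-1}\Big\rceil.$$
The following theorem is our main result. It is proved in Section 2.4.

**Theorem 2.1.** *The following statements hold.*

1. *For every $L$ and every $X\in\mathbb C^{N\times L}$,*
$$\max\Big\{\frac{\sin\theta}{\theta},\,0.47\Big\}\|X\|_{\mathcal A}\le\mathrm{SLRA}(X,n)\le\|X\|_{\mathcal A}.\tag{2.2}$$
2. *For every $L$,*
$$\Gamma(N,L,n)\le\frac{r\sin(\pi/(2r))}{L\sin(\pi/(2L))}.\tag{2.3}$$
*In particular, if $N-1$ divides $n$, then $\inf_L\Gamma(N,L,n)=\sin\theta/\theta$.*
3. *For every $X$ there is $n_0$ such that, for all $n\ge n_0$, we have $\mathrm{SLRA}(X,n)=\|X\|_{\mathcal A}$ and (2.1) has an optimal solution with rank-deficient $T$.*
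4. *$\Gamma(N,L,n)=1$ if and only if $L=1$, or $L=2$ and $n\ge N$. For every $L\ge3$,*
$$10^{-7}r^{-2}\le1-\Gamma(N,L,n)\le\frac{\pi^2(N-1)^2}{24n^2}.\tag{2.4}$$

By (2.2), relative accuracy $\varepsilon$ is reached once $n\ge\pi(N-1)/\sqrt{24\varepsilon}$, however many channels there are. By (2.3), the constant in this requirement is asymptotically optimal for every $N$. At the default size $n=\lceil(N+1)/2\rceil$ of [1], with $N\ge3$, the worst ratio over all $L$ lies between $0.47$ and $2/\pi$.

Statement 3 confirms the expectation of [1] signal by signal. Statement 4 shows that, from three channels on, $n_0$ cannot be bounded in terms of $N$ and $L$. Since $r\le3n/(N-1)$, the worst relative gap is then of exact order $(N/n)^2$.

### 2.3. Duality

We first rewrite (2.1) in terms of measures, using a classical result.

**Lemma 2.2** ([11, 12]). *If a block Toeplitz matrix $[C_{a-b}]_{a,b=0}^{n-1}$ with $d\times d$ blocks is PSD, then there are finitely many $\omega_m\in\mathbb T$ and $v_m\in\mathbb C^d$ such that $C_k=\sum_me^{ik\omega_m}v_mv_m^H$ for $|k|<n$.*

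Call measures $\mu_1,\dots,\mu_L$ *matched* if they give the same integral to every $p\in\mathcal P_{n-1}$.

**Lemma 2.3.** *A pair $(T,Z)$ satisfies the PSD constraints in (2.1) if and only if there are matched measures $\mu_l$ and Borel functions $|\varphi_l|\le1$ such that*
$$t_k=\int e^{ik\omega}d\mu_l\quad(|k|<n),\qquad z_{j,l}=\int e^{ij\omega}\varphi_l\,d\mu_l\quad(0\le j\le2n-2).\tag{2.5}$$

*Proof.* Fix $l$. Reverse the order of the first $n$ rows and columns of the $l$th matrix in (2.1), and then interleave its two halves. The result is block Toeplitz, with blocks
$$C_k=\begin{bmatrix}t_k&\overline{z_{n-1-k,l}}\\z_{n-1+k,l}&t_k\end{bmatrix}.$$
If it is PSD, apply Lemma 2.2 and put $\mu_l=\frac12\sum_m\|v_m\|_2^2\delta_{\omega_m}$. The complex measure $\sum_me^{-i(n-1)\omega_m}v_{m,2}\overline{v_{m,1}}\delta_{\omega_m}$ has a density $\varphi_l$ against $\mu_l$ with $|\varphi_l|\le1$, and (2.5) follows.

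Conversely, (2.5) gives
$$C_k=\int e^{ik\omega}\begin{bmatrix}1&\overline\chi\\\chi&1\end{bmatrix}d\mu_l,\qquad\chi=e^{i(n-1)\omega}\varphi_l.$$
The $2\times2$ matrix is PSD, so $[C_{a-b}]\succeq0$. ∎

An atomic decomposition gives (2.5) with all $\mu_l$ equal to $\sum_kb_k\delta_{\omega_k}$. Hence
$$\max_{j,l}|x_{j,l}|\le\mathrm{SLRA}(X,n)\le\|X\|_{\mathcal A}.$$
The function $\mathrm{SLRA}(\cdot,n)$ is also subadditive and absolutely homogeneous, so it is a norm. Denote its dual norm by $\|\cdot\|_n^*$.

To $V\in\mathbb C^{N\times L}$ we associate the *dual polynomials* $q_l(\omega)=a(\omega)^HV_{:,l}$. They range over all trigonometric polynomials with frequencies in $\{-(N-1),\dots,0\}$. By duality of norms,
$$\|V\|_{\mathcal A}^*=\max_\omega\sum_l|q_l(\omega)|,\qquad\Gamma(N,L,n)=\min_{V\ne0}\frac{\|V\|^*_{\mathcal A}}{\|V\|_n^*}.\tag{2.6}$$

**Lemma 2.4.** *We have*
$$\|V\|_n^*=\max_{(\mu_l)}\sum_l\int|q_l|\,d\mu_l=\min\Big\{\max_\omega\sum_lp_l(\omega):\ p_l\in\mathcal P_{n-1},\ p_l\ge|q_l|\Big\},$$
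*where the first maximum is over matched probability measures.*

*Proof.* Under (2.5), $\langle V,X\rangle=\operatorname{Re}\sum_l\int\overline{\varphi_l}q_l\,d\mu_l$. Optimizing over $\varphi_l$ gives the first equality. If $p_l\in\mathcal P_{n-1}$ and $p_l\ge|q_l|$, then $\sum_l\int|q_l|\,d\mu_l\le\int\sum_lp_l\,d\mu_1$. So the middle expression is at most the last.

For the converse, define on $C(\mathbb T,\mathbb R)^L$ the finite sublinear functional
$$\sigma(h)=\inf\Big\{\max_\omega\sum_lp_l:\ p_l\in\mathcal P_{n-1},\ p_l\ge h_l\Big\}.$$
The Hahn–Banach theorem gives a linear functional $\ell\le\sigma$ that agrees with $\sigma$ at $(|q_1|,\dots,|q_L|)$. Since $\sigma(h)\le0$ for $h\le0$, this functional is positive, so it is given by measures $\mu_l$. Testing with $\pm1$ in one coordinate shows that they are probability measures. Testing with $p$ and $-p$ in two coordinates shows that they are matched.

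The minimum is attained because $p_l\ge0$ makes minimizing sequences bounded. ∎

### 2.4. Proof of Theorem 2.1

We need two more lemmas. For $j\ge1$ put
$$G_j(\omega)=-\sum_{k\ne0}\frac{e^{ik\omega}}{k^{2j}},\qquad\beta_j=2\sum_{k\ge1}\frac{(-1)^{k-1}}{k^{2j}}\in(0,2).$$
The partial fraction expansion of the cosecant gives
$$\frac\theta{\sin\theta}=1+\sum_{j\ge1}\beta_j\Big(\frac\theta\pi\Big)^{2j}.\tag{2.7}$$

**Lemma 2.5** ([8], [9, Theorem 1]). *There is $P_j\in\mathcal P_{n-1}$ with $P_j\ge G_j$ and $\int P_j=\beta_jn^{-2j}$.*

A short proof is included in Appendix A.

**Lemma 2.6.** *Let $q_1,\dots,q_L$ be trigonometric polynomials with $\sum_l|q_l|\le1$. There are real trigonometric polynomials $p_l\ge|q_l|$ with $\sum_lp_l\le\frac12\big(1+\sum_l|q_l|\big)$.*

*Proof.* See Appendix B. ∎

**The first statement.** The upper bound was noted after Lemma 2.3. For the lower bound, let $\sum_l|q_l|\le1$ and let $\mu_l$ be matched probability measures. By (2.6) and Lemma 2.4, the constant $\sin\theta/\theta$ follows once we prove
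$$\sum_l\int|q_l|\,d\mu_l\le\frac\theta{\sin\theta}.\tag{2.8}$$

Put $D=(N-1)/2$ and $u_l(\omega)=e^{iD\omega}q_l(\omega)$ for $\omega\in\mathbb R$. Since $u_l(\omega+2\pi)=\pm u_l(\omega)$, the modulus of each derivative of $u_l$ is a function on $\mathbb T$. For unimodular constants $\psi_l$, the sum $\sum_l\psi_lu_l$ is bounded by $1$ and is a trigonometric polynomial of degree at most $N-1$ in $\omega/2$. Apply Bernstein's inequality, and then choose the $\psi_l$ to align the phases at a given point. This gives
$$\sum_l|u_l^{(2j)}|\le D^{2j}\qquad(j\ge0).\tag{2.9}$$

We now construct the envelopes. Set $M_0=1$ and $\Phi_{0,l}=\mu_l$. For $j\ge1$ define the continuous functions
$$W_{j,l}=G_j*\mu_l,\qquad M_j=\max_lW_{j,l},\qquad\Phi_{j,l}=M_j-W_{j,l}\ge0.$$
Each $W_{j,l}$ has mean zero, so $\Phi_{j,l}$ has mass $\gamma_j:=\int M_j$ for every $l$. Because the measures are matched, $W_{j,l}\le P_j*\mu_l=P_j*\mu_1$. Hence $M_j\le P_j*\mu_1$, and
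$$\gamma_0=1,\qquad0\le\gamma_j\le\beta_jn^{-2j}\quad(j\ge1).\tag{2.10}$$

Comparing Fourier coefficients gives $W_{1,l}''=\mu_l-1$, and $W_{j+1,l}''=-W_{j,l}$ for $j\ge1$, in the sense of distributions. Thus
$$W_{j+1,l}''+M_j=\Phi_{j,l}\ge0\qquad(j\ge0).$$
On any interval, choose a $C^2$ function $U$ with $U''=M_j$. Each $W_{j+1,l}+U$ is convex there, and therefore so is their maximum $M_{j+1}+U$. Consequently
$$\nu_j:=M_{j+1}''+M_j$$
is a nonnegative measure on $\mathbb T$, of mass $\gamma_j$. It does not depend on $l$, and
$$\Phi_{j+1,l}''=\nu_j-\Phi_{j,l}.\tag{2.11}$$

Next we use the smoothing argument behind Kato's inequality. Let $v=u_l^{(2j)}$ and $h=(|v|^2+\epsilon)^{1/2}$ with $\epsilon>0$. Then $h$ is smooth on $\mathbb T$, and
$$h''=\frac{|v'|^2+\operatorname{Re}(\overline vv'')}h-\frac{(\operatorname{Re}\overline vv')^2}{h^3}\ge-|v''|.$$
Test (2.11) against $h$, use $\Phi_{j+1,l}\ge0$, and let $\epsilon\to0$. We obtain
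$$\int|u_l^{(2j)}|\,d\Phi_{j,l}\le\int|u_l^{(2j)}|\,d\nu_j+\int|u_l^{(2j+2)}|\,d\Phi_{j+1,l}.$$
Put $I_j=\sum_l\int|u_l^{(2j)}|\,d\Phi_{j,l}$. Since $\nu_j$ is common to all channels, summing over $l$ and using (2.9) yields
$$I_j\le\gamma_jD^{2j}+I_{j+1}.$$
Moreover $I_j\le L\gamma_jD^{2j}\le2L(D/n)^{2j}\to0$, because $D/n=\theta/\pi<1$. By (2.10) and (2.7),
$$I_0\le1+\sum_{j\ge1}\beta_j(D/n)^{2j}=\frac\theta{\sin\theta}.$$
This is (2.8).

For the constant $0.47$ we use a variant of the de la Vallée Poussin kernel. Let $\alpha=0.739\ldots$ solve $\cos\alpha=\alpha$, and let
$$\chi(x)=\frac\pi{2\alpha}\operatorname{sgn}(\sin\alpha+\cos x),\qquad K_n(\omega)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)e^{ik\omega}\ge0.$$
Direct integration gives $\widehat\chi(0)=1$ and $\widehat\chi(\pm1)=\cos\alpha/\alpha=1$. For $|k|<n$, the $k$th Fourier coefficient of $\chi(n\omega)K_n(\omega)$ is therefore $(1-|k|/n)+|k|/n=1$. As $N\le2n-1$, convolution with this function reproduces $e^{i(n-1)\omega}q_l$. Hence
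$$|q_l|\le p_l:=\frac\pi{2\alpha}K_n*|q_l|\in\mathcal P_{n-1},\qquad\sum_lp_l\le\frac\pi{2\alpha}.$$
Lemma 2.4 gives $\Gamma\ge2\alpha/\pi>0.47$.

**The second statement.** Put $y_l=(N-1)\omega-2\pi l/L$ and $q_l=(1-e^{-iy_l})/2$, so that $|q_l|=|\sin(y_l/2)|$. The function $\sum_l|\sin(x-\pi l/L)|$ has period $\pi/L$, and on $[0,\pi/L]$ it equals $\cos(x-\pi/(2L))/\sin(\pi/(2L))$. Thus
$$\|V\|_{\mathcal A}^*=\frac1{\sin(\pi/(2L))}.$$

Let $\mu_l$ be the uniform probability measure on the $r(N-1)$ equally spaced points at which $e^{iry_l}=-1$. Since $r(N-1)\ge n$, its Fourier coefficients vanish for $0<|k|<n$. These measures are therefore matched, and
$$\|V\|_n^*\ge\frac Lr\sum_{j=0}^{r-1}\sin\frac{(2j+1)\pi}{2r}=\frac L{r\sin(\pi/(2r))}.$$
This proves (2.3). If $N-1$ divides $n$, then $\theta=\pi/(2r)$, and the right side of (2.3) tends to $\sin\theta/\theta$ as $L\to\infty$.

**The third statement.** Choose $V$ with $\|V\|_{\mathcal A}^*=1$ and $\langle V,X\rangle=\|X\|_{\mathcal A}$. Apply Lemma 2.6 to its dual polynomials. Once $n$ exceeds the degrees of the resulting $p_l$, Lemma 2.4 gives $\|V\|_n^*\le1$. Then
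$$\mathrm{SLRA}(X,n)\ge\langle V,X\rangle=\|X\|_{\mathcal A}.$$
An optimal atomic decomposition now gives, through (2.5), an optimal solution of (2.1) with $\operatorname{rank}T\le2NL+1$. This is less than $n$ for large $n$.

**The fourth statement.** Suppose that $\sum_l|q_l|\le1$. If $L=1$, take $p_1=1$ in Lemma 2.4. If $L=2$, take
$$p_1=\tfrac12(1+|q_1|^2-|q_2|^2),\qquad p_2=1-p_1.$$
Both belong to $\mathcal P_{N-1}$. We have $2(p_1-|q_1|)=(1-|q_1|)^2-|q_2|^2\ge0$, and $p_2\ge|q_2|$ by symmetry. So $\Gamma(N,2,n)=1$ for $n\ge N$. If $n<N$, then $r=1$, and (2.3) gives $\Gamma(N,2,n)\le1/\sqrt2$.

Let $L\ge3$. The upper bound in (2.4) follows from (2.2) and $\sin\theta/\theta\ge1-\theta^2/6$. For the lower bound put
$$x=\frac{(N-1)\omega}2,\qquad\epsilon=\frac1{400r},\qquad\delta=\frac{\epsilon^2}{36}.$$
Take $q_l=e^{-ix}u_l(x)$, where $u_l=0$ for $l>3$ and
$$u_1=\sin\tfrac\epsilon2\,\sin(x+\tfrac\epsilon2),\qquad u_2=\sin\tfrac\epsilon2\,\sin(x-\tfrac\epsilon2),\qquad u_3=\cos\epsilon\,\cos x.$$
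These $q_l$ contain only the frequencies $0$ and $-(N-1)$. The real identity $|A+B|+|A-B|=2\max\{|A|,|B|\}$ gives
$$\sum_l|u_l|=\max\{\sin\epsilon\,|\sin x|+\cos\epsilon\,|\cos x|,\ |\cos x|\}\le1,$$
with equality at $x=0$ and $x=\epsilon$. In particular $\|V\|_{\mathcal A}^*=1$.

Suppose that $\|V\|_n^*\le1+\delta$, and take $p_l$ from Lemma 2.4. The $|q_l|$ are invariant under translations of $\omega$ by multiples of $2\pi/(N-1)$. After averaging over these translations, each $p_l$ is a trigonometric polynomial in $x$ of degree at most $2r-2$. Moreover
$$|u_1|\le p_1\le1+\delta-|u_2|-|u_3|\le\delta+\epsilon^2/2+\sin^2x.\tag{2.12}$$

Consider
$$g(x)=(p_1(x)-u_1(x))\Big(\frac{\sin rx}{r\sin x}\Big)^2.$$
This is a nonnegative trigonometric polynomial of degree at most $4r$, and its second factor is at most $1$. By (2.12),
$$g\le2(\delta+\epsilon^2/2+r^{-2})\le3r^{-2},$$
so Bernstein's inequality gives $|g'''|\le192r$. At $x=0$ and $x=\epsilon$ we have $u_1>0$ and $\sum_l|u_l|=1$. Hence (2.12) also gives $g(0),g(\epsilon)\le\delta$. Quadratic interpolation at $0,\epsilon/2,\epsilon$, with its remainder term, yields
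$$g(-\epsilon)\le6g(0)-8g(\epsilon/2)+3g(\epsilon)+\tfrac12\epsilon^3\|g'''\|_\infty\le9\delta+96r\epsilon^3=0.49\epsilon^2.$$

On the other hand $u_1(-\epsilon)=-\sin^2(\epsilon/2)$, so
$$g(-\epsilon)\ge2\sin^2\frac\epsilon2\,\Big(\frac{\sin r\epsilon}{r\epsilon}\Big)^2>0.499\epsilon^2.$$
This contradiction shows that $\|V\|_n^*>1+\delta$. Therefore $1-\Gamma\ge\delta/(1+\delta)>10^{-7}r^{-2}$, and the theorem is proved. ∎

### 2.5. Can Another SDP Remove the Gap?

It can, but only with blocks that grow with the number of channels. Let $m=\lceil(N+1)/2\rceil$. Let $E_l$ be the $2^L\times2^L$ matrix that acts as $\begin{bmatrix}0&2\\0&0\end{bmatrix}$ on the $l$th factor of $(\mathbb C^2)^{\otimes L}$ and as the identity on the other factors.

**Theorem 2.7.** *The following statements hold.*

1. *For every $X$, the norm $\|X\|_{\mathcal A}$ is the value of the following SDP in the $2^L\times2^L$ matrices $C_k$, $|k|<m$:*
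$$\min\ \operatorname{tr}C_0\quad\text{subject to}\quad[C_{a-b}]_{a,b=0}^{m-1}\succeq0,\qquad\operatorname{tr}(E_lC_{j-m+1})=x_{j,l}\ \text{ for all }j,l.$$
2. *Suppose that the cone $\{(X,\lambda):\|X\|_{\mathcal A}\le\lambda\}$ is a linear image of an affine section of a finite product of real PSD cones. Then one factor has order greater than $N(L-1)/10$.*

*Proof.* Decompose a feasible point by Lemma 2.2, with frequencies $\omega_k$ and vectors $v_k$. Then
$$x_{j,l}=\sum_ke^{ij\omega_k}\,e^{-i(m-1)\omega_k}v_k^HE_lv_k.$$
Since $|v^HE_lv|\le\|v\|_2^2$, we obtain $\|X\|_{\mathcal A}\le\sum_k\|v_k\|_2^2=\operatorname{tr}C_0$. Conversely, given an optimal atomic decomposition $X=\sum_kb_ka(\omega_k)\psi_k$, the vectors
$$v_k=\sqrt{b_k}\,\bigotimes_{l=1}^L\frac1{\sqrt2}\begin{bmatrix}1\\e^{i(m-1)\omega_k}\psi_{k,l}\end{bmatrix}$$
give a feasible point of value $\sum_kb_k$. The second statement is proved in Appendix C. ∎

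## 3. Theoretical Guarantees for Exact Recovery

The recovery theorems in [1, §3] concern minimization of the atomic norm itself. The problem solved in practice is (2.1) with its last constraint replaced by $Z_\Omega=X^\star_\Omega$, where $\Omega\subseteq\{0,\dots,N-1\}$ indexes the observed rows. We call this the *completion SDP*. The next result transfers the certificate of [1, Proposition 3.1] to it.

**Corollary 3.1.** *Let $X^\star$ be as in (1.1), and let $\Upsilon=\{\omega_1,\dots,\omega_K\}$. Suppose that the vectors $a(\omega_k)_\Omega$ are linearly independent. Suppose also that some $V$ supported on the rows $\Omega$ satisfies*
$$q_l(\omega_k)=\psi_{k,l}/L\ \text{ for all }k,l,\qquad\sum_l|q_l|<1\ \text{ on }\mathbb T\setminus\Upsilon.$$
*Then, for all large $n$, the completion SDP has a unique solution. It is given by (2.5) with $\mu_l=\sum_kb_k\delta_{\omega_k}$ and $\varphi_l(\omega_k)=\psi_{k,l}$. If in addition $L\sum_l|q_l|^2<1$ on $\mathbb T\setminus\Upsilon$, then $n\ge N$ suffices.*

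*Proof.* There are $p_l\in\mathcal P_{n-1}$ with $p_l\ge|q_l|$ and $\sum_lp_l\le1$, the last inequality being strict outside $\Upsilon$. For large $n$ this is Lemma 2.6. Under the additional hypothesis, take $p_l=(L|q_l|^2+1/L)/2\in\mathcal P_{N-1}$.

The stated solution is feasible and has value $\sum_kb_k$. Represent any feasible point with $t_0\le\sum_kb_k$ by (2.5). For every $l'$,
$$\sum_kb_k=\langle V,X^\star\rangle\le\sum_l\int|q_l|\,d\mu_l\le\int\sum_lp_l\,d\mu_{l'}\le t_0.$$
Equality holds throughout, so each $\mu_{l'}$ is supported on $\Upsilon$. Linear independence gives $\varphi_l(\omega_k)\mu_l(\{\omega_k\})=b_k\psi_{k,l}$. Thus $\mu_l(\{\omega_k\})\ge b_k$, and comparing total masses forces equality. ∎

The additional hypothesis holds for every certificate obtained from a Euclidean one as in [1, Lemma 3.2]. This is the route by which the recovery theorems of [1] are derived.

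## 4. Conclusion

The SLRA of [1] approximates the CA atomic norm within the factor $\sin\theta/\theta$ on every signal and reaches it at a finite size. It is uniformly exact only for one or two channels.

Two questions remain open. When $N-1$ does not divide $n$, our bounds on $\inf_L\Gamma$ agree asymptotically but not exactly. Also, Theorem 2.7 does not decide whether there is an exact SDP of size polynomial in both $N$ and $L$.

## Appendix A. Proof of Lemma 2.5

For $\lambda>0$ consider the Poisson kernel and a nonnegative multiple of it:
$$\Pi_\lambda(\omega)=\sum_ke^{-|k|\lambda}e^{ik\omega}=\frac{\sinh\lambda}{\cosh\lambda-\cos\omega},\qquad R_\lambda(\omega)=\Pi_\lambda(\omega)\frac{1+\cos n\omega}{1+\cosh n\lambda}.$$
As a polynomial in $\cos\omega$, the function $\cosh n\lambda-\cos n\omega$ is divisible by $\cosh\lambda-\cos\omega$. Hence $\Pi_\lambda-R_\lambda\in\mathcal P_{n-1}$, so $\widehat{R_\lambda}(k)=e^{-|k|\lambda}$ for $|k|\ge n$. Also
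$$\int R_\lambda=\frac{1+e^{-n\lambda}}{1+\cosh n\lambda}=\frac2{e^{n\lambda}+1}.$$

By Tonelli's theorem, the nonnegative function
$$R=\int_0^\infty R_\lambda\frac{\lambda^{2j-1}}{(2j-1)!}\,d\lambda$$
is integrable, with mean $\beta_jn^{-2j}$. Its Fourier coefficients equal $k^{-2j}$ for $|k|\ge n$. Thus $G_j+R$ agrees almost everywhere with some $P_j\in\mathcal P_{n-1}$ of the required mean. By continuity, $P_j\ge G_j$ everywhere. ∎

## Appendix B. Proof of Lemma 2.6

Take $p_l=0$ whenever $q_l\equiv0$, and discard those indices. Let $F=1-\sum_l|q_l|\ge0$.

We first describe $F$ near a zero $\omega_0$. Put $x=\omega-\omega_0$, and let $m_l\ge0$ be the order of vanishing of $q_l$ at $\omega_0$. Locally $|q_l|=|x|^{m_l}b_l(x)$ with $b_l$ positive and real analytic. The terms with $m_l$ even are analytic, so
$$F=A(x)-\sum_{m_l\text{ odd}}|x|^{m_l}b_l(x)$$
with $A$ analytic and nonnegative.

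Suppose that some $m_l$ is odd, and let $m$ be the least odd order. Then $A\ge c|x|^m$ locally for some $c>0$, so $A$ vanishes to a finite order $d\le m$. Nonnegativity makes $d$ even, and therefore $d<m$. If no $m_l$ is odd, then $F=A$. In both cases, one of the following alternatives holds.

- **(a)** $F$ vanishes identically near $\omega_0$, and every $|q_l|$ is analytic there.
- **(b)** $F\sim cx^d$ for some $c>0$ and even $d$, and every $|q_l|$ equals a polynomial in $x$ up to $O(|x|^{d+1})$.

Zeros of type (b) are isolated. The set of zeros of type (a) is therefore both open and closed. So either $F\equiv0$, or $F$ has finitely many zeros, all of type (b).

*The case $F\not\equiv0$.* Let the zeros be $\omega_k$, with orders $d_k$, and put
$$w(\omega)=\prod_k(1-\cos(\omega-\omega_k))^{d_k/2}.$$
An empty product means $w=1$. By (b), $F\ge cw$ on $\mathbb T$ for some $c>0$. Hermite interpolation gives real trigonometric polynomials $h_l$ with $|q_l|-h_l=O(|\omega-\omega_k|^{d_k+1})$ at every $\omega_k$. Hence $(|q_l|-h_l)/w$ extends continuously to $\mathbb T$.

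By the Weierstrass theorem there are real trigonometric polynomials $g_l$ with
$$0\le g_l-\frac{|q_l|-h_l}w\le\frac c{2L}.$$
Then $p_l=h_l+wg_l$ satisfies $|q_l|\le p_l\le|q_l|+F/(2L)$. Summing over $l$ gives the claim.

*The case $F\equiv0$.* By (a), each $f_l=|q_l|$ extends holomorphically, in the variable $z=e^{i\omega}$, to a common annulus around the unit circle. Each $f_l^2$ is a Laurent polynomial. Inside the field of meromorphic functions on the annulus, the $f_l$ therefore generate a finite Galois extension of $\mathbb C(z)$.

An automorphism of this extension sends each $f_l$ to $\epsilon_lf_l$ with $\epsilon_l=\pm1$. Applying it to $\sum_lf_l=1$ and subtracting gives $\sum_{\epsilon_l=-1}f_l=0$. On the circle the $f_l$ are nonnegative and not identically zero, so every $\epsilon_l$ equals $1$.

The Galois group is thus trivial, and each $f_l$ is rational. Its square has no pole in $\mathbb C\setminus\{0\}$, so $f_l$ is a Laurent polynomial. We may take $p_l=|q_l|$. ∎

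## Appendix C. Proof of the Second Statement of Theorem 2.7

We use the following special case of [13, Theorem 2 and equation (9)].

*Let $B$ be the unit ball of a norm on a finite-dimensional real space, and let $k\ge1$. Suppose that there are arbitrarily large finite sets $S\subset B$ with this property: for each $k$-element subset of $S$, some affine function is nonnegative on $B$, zero on that subset, and positive on the rest of $S$. Then the epigraph of the norm is not a linear image of an affine section of a finite product of real PSD cones of order at most $k$.*

Put
$$J=\Big\lfloor\frac{L-1}2\Big\rfloor,\quad L'=2J+1,\quad s=\Big\lfloor\frac{N-2}4\Big\rfloor,\quad d=2s+1,\quad k=dJ+s.$$
Since $d\ge N/5$, we have $k+1=(dL'+1)/2>N(L-1)/10$. There is nothing to prove if $k=0$, so assume $k\ge1$. We verify the criterion for this $k$.

For small $\rho>0$ write $|1+\rho e^{ix}|=\sum_jc_je^{ijx}$. Multiplying the binomial series of $(1+\rho e^{ix})^{1/2}$ and $(1+\rho e^{-ix})^{1/2}$ gives
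$$c_j=c_{-j}\in\mathbb R,\qquad|c_j|\le2\rho^{|j|},\qquad c_j\sim\binom{1/2}{|j|}\rho^{|j|}\quad(\rho\to0).$$
None of these binomial coefficients is zero.

Every $h\in\mathcal P_k$ is uniquely of the form $\sum_{|j|\le J}h_je^{ijd\omega}$, where the $h_j$ are trigonometric polynomials of degree at most $s$ and $h_{-j}=\overline{h_j}$. With $\eta=\rho^{J+1/2}$, define for $l\le L'$
$$g_l=\frac1{c_0}-\eta\sum_{|j|\le J}\frac{h_j}{c_j}e^{2\pi ijl/L'},\qquad q_l=\frac{e^{-i(d+s)\omega}}{L'}\,g_l\,\big(1+\rho e^{i(d\omega-2\pi l/L')}\big).$$
Put $q_l=0$ for $l>L'$. The frequencies of $q_l$ lie in $[-(4s+1),0]$, so the $q_l$ are the dual polynomials of some $V$.

For bounded $h$, the real functions $g_l$ tend uniformly to $1$ as $\rho\to0$, and so they are eventually positive. In the sum $\sum_l|q_l|$, the term of $g_l$ with index $j$ then meets only the $c_m$ with $m\equiv j\pmod{L'}$. Apart from $m=j$, these have $|m|\ge J+1$. It follows that
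$$1-\sum_l|q_l|=\eta\,(h+R_\rho h),\qquad\|R_\rho h\|_{C^2}\le C\rho^{1/2}(1+\|h\|_\infty),\tag{C.1}$$
where $R_\rho$ is an affine map and $C$ depends only on $N$ and $L$.

Fix a finite set $S_0\subset\mathbb T$ and a $k$-element subset $\Upsilon$. Let
$$h^0(\omega)=\prod_{\xi\in\Upsilon}(1-\cos(\omega-\xi)).$$
Let $\mathcal E$ record the values and first derivatives of a function on $\Upsilon$. Its kernel in $\mathcal P_k$ is spanned by $h^0$, so it has a linear right inverse $\mathcal B:\mathbb R^{2k}\to\mathcal P_k$. By (C.1), for small $\rho$ the affine system
$$y+\mathcal ER_\rho(h^0+\mathcal By)=0$$
has a solution $y$, and this solution tends to $0$ with $\rho$.

For $h=h^0+\mathcal By$, the function $h+R_\rho h$ vanishes on $\Upsilon$ together with its derivative, and it converges to $h^0$ in $C^2$. The function $h^0$ has positive second derivative on $\Upsilon$ and is positive elsewhere. So for small $\rho$ we have $\sum_l|q_l|\le1$, with equality exactly on $\Upsilon$.

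Choose one $\rho$ that works for all $k$-element subsets of $S_0$. Since $g_l>0$, the phases $\psi_l(\omega)=q_l(\omega)/|q_l(\omega)|$ for $l\le L'$ do not depend on $\Upsilon$. Put $\psi_l=1$ for $l>L'$, and let
$$S=\{a(\omega)\psi(\omega):\ \omega\in S_0\}.$$
These atoms are distinct because $N\ge2$. The affine function $1-\langle V,\cdot\rangle$ is nonnegative on the unit ball, and it equals $1-\sum_l|q_l(\omega)|$ at $a(\omega)\psi(\omega)$. On $S$ it therefore vanishes exactly at the atoms indexed by $\Upsilon$. Since $S_0$ was arbitrary, the criterion applies. ∎
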